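\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{When One Terminating Run of the Proximal Point Method Forces Weak Sharp Minima on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak sharp minima make the proximal point method terminate. We ask what termination says about the convex objective, and show that on a Hadamard manifold a single terminating run can force weak sharp minima. This is governed by a constant built from the normal holonomy and the Jacobi operators of the solution set. The constant is optimal when the solution set is compact or the manifold is symmetric. In symmetric spaces we determine all solution sets with empty interior for which one run suffices. We also prove that termination from every starting point is equivalent to weak sharp minima when the solution set is a finite union of connected totally geodesic submanifolds.
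\end{abstract}

\section{Introduction}
Let $M$ be a Hadamard manifold and $f:M\to\mathbb{R}$ a convex function. We are concerned with the problem
\begin{equation}\label{eq:P}
\min f(p)\qquad\text{s.t.}\quad p\in M,
\end{equation}
whose optimal value is denoted by $f^*$ and whose solution set $U$ is assumed nonempty. The proximal point method, studied in this setting by Ferreira and Oliveira \cite{FO}, is the iteration
\begin{equation}\label{eq:prox}
p^{k+1}=\argmin_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\}.
\end{equation}
We call $\{p^k\}$ a \emph{run} if $p^0\notin U$ and $0<\inf\lambda_k\le\sup\lambda_k<+\infty$. A run \emph{terminates} if it reaches $U$. One says that $U$ is a set of \emph{weak sharp minima} with modulus $\alpha>0$ if
\begin{equation}\label{eq:ws}
f(q)\ge f^*+\alpha\, d_U(q),\qquad q\in M,
\end{equation}
where $d_U$ is the distance to $U$. Bento and Cruz Neto \cite{BC} proved that \eqref{eq:ws} makes every run terminate.

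Their theorem descends from results in linear spaces by Rockafellar \cite{Roc}, Luque \cite{Luq}, Ferris \cite{Fer}, and Burke and Ferris \cite{BF}. It uses the characterization of \eqref{eq:ws} by Li et al.\ \cite{LMWY}, which is a condition on $\partial f(p)$ at every $p\in U$. Later work treats variational inequalities, inexact steps, iteration counts and nonconvex problems; see \cite{AAN,Ngu,YZP}. In these works sharpness is the hypothesis and termination is the conclusion.

Here we go the other way: \emph{if the method is seen to terminate once, must the minima be weak sharp?} In Euclidean space the answer is no. For $f(x,y)=|x|+y^2$, the runs starting on the $x$-axis terminate and the others do not. On a curved manifold the answer can be yes for every convex function with the given solution set. We attach to $U$ a number $c(U)\in[0,1]$ that depends only on its geometry, and prove the following.
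\begin{itemize}
\item If $U$ is a complete totally geodesic submanifold and one run terminates, with last subgradient $g$, then \eqref{eq:ws} holds with $\alpha=c(U)\|g\|$. So when $c(U)>0$, either all runs terminate or none does. For general $U$ the same holds along the relative interior. The constant cannot be improved if $U$ is compact or $M$ is symmetric (Theorem~\ref{th:main}).
\item Let $M$ be symmetric and let $U$ have empty interior. One run always suffices if and only if $U$ is a complete totally geodesic submanifold of codimension at least two on whose normal space the operators $v\mapsto R(v,u)u'$, with $u,u'$ tangent to $U$, act irreducibly (Theorem~\ref{th:sym}). The block diagonal positive definite matrices with two blocks, of sizes $n_1<n_2$, are an example, with $c(U)=1/\sqrt{n_1}$.
\item For any Hadamard manifold $X$ of dimension at least two, one run suffices for the diagonal of $X\times X$ if and only if $X$ is not a Riemannian product (Corollary~\ref{cor:diag}).
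\item If $U$ is a finite union of connected totally geodesic submanifolds, the converse of the theorem of \cite{BC} holds (Theorem~\ref{th:conv}). This covers points and polyhedra, and we have not found it in the literature even for $M=\mathbb{R}^n$.
\end{itemize}

The main tool is an exact description of the sets that occur as $\partial f(p)$ at a relative interior point of $U$ (Theorem~\ref{th:real}). Its necessity half is essentially known. Mangasarian \cite{Man} showed that in $\mathbb{R}^n$ the subdifferential is constant on the relative interior of $U$; see \cite{BH} for solution sets on manifolds. Lytchak and Petrunin \cite[Key lemma 2.1]{LP} proved that the tangent cones of a convex set are parallel along its geodesics and obey a curvature condition. Proposition~\ref{pr:par} below is their lemma for epigraphs, with a proof that follows Ivanov and Lytchak \cite[Lemma 3.1]{IL}. The closest predecessors of the sufficiency half are the work of Qiu \cite{Qiu}, who uses parallel families of cones to build convex bodies with a geodesic segment in the boundary, and the convexity of the distance in Berwald spaces of nonpositive curvature \cite{KVK,IL}, which concerns the diagonal of $X\times X$. Our construction prescribes the subdifferential exactly, along solution sets of any dimension, including unbounded ones in symmetric spaces.

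The paper is arranged as follows. Section~\ref{sec:not} fixes notation. Section~\ref{sec:sub} describes the subdifferentials on the solution set, and Section~\ref{sec:term} proves the results on termination. Section~\ref{sec:geo} finds the solution sets with $c(U)>0$ in several geometries, and Section~\ref{sec:fin} records what is left open.

\section{Notation and terminology}\label{sec:not}

\subsection{Preliminaries on Riemannian geometry}
Throughout, $M$ is a smooth finite-dimensional Hadamard manifold, and geodesics have constant speed, possibly zero. The map $(p,v)\mapsto(p,\exp_pv)$ is a diffeomorphism from $TM$ onto $M\times M$. We write $P_{pq}$ for parallel transport along the geodesic from $p$ to $q$. Primes on vector fields denote covariant derivatives.

With $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, put
\[
J_uv:=-R(v,u)u,\qquad u,v\in T_pM.
\]
This \emph{Jacobi operator} is self-adjoint and positive semidefinite, and $sJ_u=J_{\sqrt{s}\,u}$ for $s\ge0$. The Jacobi equation along $\gamma$ reads $Y''=J_{\gamma'}Y$. The distance $d$ is convex on $M\times M$, and $t\mapsto d^2(\gamma(t),p)$ has second derivative at least $2\|\gamma'\|^2$ along each geodesic $\gamma$.

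A nonempty closed convex set $U\subset M$ has a \emph{relative interior} $S$. This is a convex, totally geodesic submanifold without boundary, open and dense in $U$ \cite[Lemma 1.5 and Theorem 1.6]{CG}. We denote by $m$ its codimension and by $N_p=(T_pS)^\perp$ its normal space at $p\in S$. Parallel transport within $S$ preserves the normal spaces, and so does $J_u$ for $u$ tangent to $S$. The metric projection $\Pi_U$ is continuous, and the points projecting to $p\in S$ are exactly those of $\exp_p(N_p)$.

\subsection{Convexity on Hadamard manifolds}
We use the following standard facts; see \cite{Udr,FO}. A convex function $f:M\to\mathbb{R}$ is locally Lipschitz. Its subdifferential
\[
\partial f(p)=\{w\in T_pM: f(q)\ge f(p)+\langle w,\exp_p^{-1}q\rangle\ \text{for all }q\in M\}
\]
is nonempty, compact and convex. The support function of $\partial f(p)$ is the directional derivative $f'(p;\cdot)$, and $f(\exp_pv)\ge f(p)+f'(p;v)$.

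The step \eqref{eq:prox} is characterized by
\begin{equation}\label{eq:g}
g^{k+1}:=\lambda_k\exp^{-1}_{p^{k+1}}p^k\in\partial f(p^{k+1}).
\end{equation}
Along a run the distance to each point of $U$ is nonincreasing, and the run converges to a point of $U$. In particular $\|g^k\|\to0$. If $k$ is the first index with $p^k\in U$, we say that the run \emph{terminates at} $p^k$, and we call $g^k\neq0$ its \emph{last subgradient}. By \eqref{eq:g}, every nonzero subgradient at a point of $U$ is the last subgradient of a run that terminates there in one step.

\section{Subdifferentials on the Solution Set}\label{sec:sub}
We begin with the restrictions that convexity imposes. As explained in the introduction, they come from \cite{LP,IL}.

\begin{proposition}\label{pr:par}
Let $f$ be convex with solution set $U$, and let $\gamma:I\to U$ be a geodesic on an open interval. Then the sets $\partial f(\gamma(t))$ are parallel along $\gamma$, and
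\[
e^{-sJ_{\gamma'(t)}}\partial f(\gamma(t))\subset\partial f(\gamma(t)),\qquad t\in I,\quad s\ge0.
\]
\end{proposition}
\begin{proof}
Identify the tangent spaces along $\gamma$ by parallel transport and put $h_t=f'(\gamma(t);\cdot)$. These functions are Lipschitz, locally uniformly in $t$. If $Y$ is the Jacobi field of a geodesic variation $\gamma_s$ of $\gamma$, then $t\mapsto h_t(Y(t))$ is convex, being the limit as $s\downarrow0$ of the convex functions $(f(\gamma_s(t))-f^*)/s$.

Take $Y(t-\varepsilon)=0$ and $Y'(t-\varepsilon)=v$. Then $Y(t)=\varepsilon v+O(\varepsilon^3)$ and $Y(t+\varepsilon)=2\varepsilon v+O(\varepsilon^3)$, so midpoint convexity gives $h_t(v)\le h_{t+\varepsilon}(v)+O(\varepsilon^2)$, locally uniformly in $t$. Reversing $\gamma$, we obtain $|h_{t+\varepsilon}(v)-h_t(v)|=O(\varepsilon^2)$. Hence $h_t=h$ is independent of $t$.

Now take $Y(t)=v$ and $Y'(t)=0$, and write $J=J_{\gamma'(t)}$. Midpoint convexity gives
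\[
h(v)\le h\big(v+\tfrac{\varepsilon^2}{2}Jv\big)+O(\varepsilon^3).
\]
So the convex function $s\mapsto h(v+sJv)$ has nonnegative right derivative at $0$, and $h(v+sJv)\ge h(v)$ for all $v$ and all $s\ge0$. Iterating and passing to the limit, we get $h(e^{sJ}v)\ge h(v)$, that is, $h\circ e^{-sJ}\le h$. Since $J$ is self-adjoint, this is the stated inclusion.
\end{proof}

\begin{definition}
Let $U$ be a nonempty closed convex set and $p\in S$. Consider the maps $N_p\to N_p$ that are finite compositions of maps
\[
P_{qq'}:N_q\to N_{q'}\quad(q,q'\in S),\qquad e^{-J_u}:N_q\to N_q\quad(q\in S,\ u\in T_qS).
\]
The closure $\Sigma_p$ of this set of maps is the \emph{normal semigroup} of $U$ at $p$.
\end{definition}

The set $\Sigma_p$ is a compact semigroup of linear contractions containing the identity, and $\Sigma_q=P_{pq}\Sigma_pP_{qp}$. Since piecewise smooth loops can be approximated by broken geodesics, $\Sigma_p$ contains the closure $H_p$ of the holonomy group of the normal bundle of $S$.

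Every geodesic segment in $S$ extends slightly within $S$, and $f$ is constant on $S$. So Proposition~\ref{pr:par} has the following consequence.

\begin{corollary}\label{cor:inv}
If $f$ is convex with solution set $U$ and $p,q\in S$, then
\[
0\in\partial f(p)\subset N_p,\qquad \Sigma_p\,\partial f(p)\subset\partial f(p),\qquad P_{pq}\,\partial f(p)=\partial f(q).
\]
\end{corollary}

To show that there are no further restrictions, we need to know how far the displacement between two geodesics is from being a Jacobi field.

\begin{proposition}\label{pr:est}
For geodesics $\gamma,\eta$ put $u=\gamma'(t)$ and $V(t)=\exp^{-1}_{\gamma(t)}\eta(t)$.
\begin{itemize}
\item[i)] For each compact set $U\subset M$ there is $C$ such that, whenever $\gamma(t)\in U$ and $\|V(t)\|\le1$,
\[
\|V''-J_uV\|\le C\big(\|V'\|^2+\|u\|^2\|V\|^2\big).
\]
\item[ii)] If $M$ is symmetric, then for each $r>0$ there is $C$ such that, whenever $\|V(t)\|\le r$,
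\[
\|V''-J_uV\|\le C\big(\|V'\|^2+\langle J_uV,V\rangle\big).
\]
\end{itemize}
\end{proposition}
\begin{proof}
i) The values of $\gamma,V,u,V'$ at one time can be chosen freely and determine both geodesics. Hence $V''$ is a smooth function of these values. Rescaling time shows that it is homogeneous of degree two in $(u,V')$, and therefore quadratic:
\[
V''=Q^1_V(u,u)+Q^2_V(u,V')+Q^3_V(V',V'),
\]
with bilinear maps $Q^i_V$ depending smoothly on $V\in TM$. The choice $\eta=\gamma$ gives $Q^1_0(u,u)=0$. Differentiating along geodesic variations $\eta_s$ of $\gamma$ must give the Jacobi equation. So $Q^2_0=0$, and the derivative of $V\mapsto Q^1_V(u,u)$ at $0$ is $J_u$. By Taylor's formula,
\[
\|V''-J_uV\|\le C'\big(\|u\|^2\|V\|^2+\|u\|\|V\|\|V'\|+\|V'\|^2\big)
\]
on the compact set in question, which proves i).

ii) The assertion is trivial in Euclidean space. It is preserved by rescaling, by taking products and by passing to complete totally geodesic submanifolds. Up to scale, every irreducible symmetric space of noncompact type is such a submanifold of the space $\mathcal{P}_n$ of positive definite matrices with the metric $\langle A,B\rangle_X=\tr(X^{-1}AX^{-1}B)$, for some $n$ \cite[Section 2.6]{Ebe}. So we may assume that $M=\mathcal{P}_n$, that the time in question is $0$, and that $\gamma(t)=e^{2ta}$ with $a$ symmetric.

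Parallel transport along $\gamma$ is $A\mapsto e^{ta}Ae^{ta}$. In this trivialization $V(t)$ is a symmetric matrix, and
\[
\eta(t)=e^{ta}e^{V(t)}e^{ta},\qquad J_uV=[a,[a,V]],\qquad \langle J_uV,V\rangle=\|[a,V]\|^2,
\]
where the norm is the Frobenius norm. As $\eta$ is a geodesic, $\eta(t)=\eta(0)e^{tZ}$ for some matrix $Z$. Define
\[
W(s,t)=e^{(s-t)a}\,V(s+t)\,e^{-(s-t)a}.
\]
Then
\[
G:=e^{W}=\big(e^{-2ta}\eta(0)e^{tZ}\big)\big(e^{sZ}e^{-2sa}\big)
\]
is a function of $t$ times a function of $s$, so $G_{st}=G_tG^{-1}G_s$. At $s=t=0$ we have
\[
W=V,\quad W_s=V'+[a,V],\quad W_t=V'-[a,V],\quad W_{st}=V''-J_uV.
\]
Writing $\mathcal{E}$ for the matrix exponential, the chain rule gives
\[
D\mathcal{E}(V)W_{st}=\big(D\mathcal{E}(V)W_t\big)e^{-V}\big(D\mathcal{E}(V)W_s\big)-D^2\mathcal{E}(V)(W_s,W_t).
\]
The map $D\mathcal{E}(V)$ is invertible because $V$ has real spectrum. By compactness, $\|W_{st}\|\le C\|W_s\|\|W_t\|$ for $\|V\|\le r$. Finally, $V'$ is symmetric and $[a,V]$ is skew, so $\|W_s\|^2=\|W_t\|^2=\|V'\|^2+\|[a,V]\|^2$.
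\end{proof}

\begin{theorem}\label{th:real}
Let $U$ be a nonempty closed convex set, and suppose that $U$ is compact or that $M$ is symmetric. Let $p\in S$ and let $K\subset N_p$ be compact and convex. There is a convex function $f:M\to\mathbb{R}$ with solution set $U$ and $\partial f(p)=K$ if and only if $0\in K$ and $\Sigma_pK\subset K$.
\end{theorem}
\begin{proof}
Necessity is Corollary~\ref{cor:inv}. For sufficiency we may rescale so that $K$ lies in the unit ball. For $q\in S$ let $K_q=P_{pq}K$, and let $h_q\ge0$ be its support function on $T_qM$. The invariance of $K$ gives $P_{qq'}K_q=K_{q'}$, and $e^{-sJ_u}K_q\subset K_q$ for $u\in T_qS$ and $s\ge0$. We construct a convex function on $S\times M$ and minimize over the first variable.

\emph{Step 1: convexity near the diagonal.} If $M$ is symmetric, put $\kappa=0$ and $\omega\equiv1$. Otherwise let $\rho$ be the diameter of $U$, choose $\kappa>0$ with $16\kappa\rho^2\le1$, and put $\omega(q)=1+\kappa d^2(q,p)$. In both cases $1\le\omega\le2$ on $S$.

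Let $\gamma$ be a geodesic in $S$ and $\eta$ a geodesic in $M$. In the notation of Proposition~\ref{pr:est}, put
\[
E=\|V'\|^2+\langle J_uV,V\rangle+\kappa\|u\|^2\|V\|^2.
\]
That proposition provides $C\ge1$, independent of $\gamma$ and $\eta$, such that $\|V''-J_uV\|\le CE$ whenever $\|V\|\le1$. Let $\delta=1/(8C)$.

Along $\gamma$ we have $\omega''\ge2\kappa\|u\|^2$. In the compact case $|\omega'|\le2\kappa\rho\|u\|$, so in both cases
\[
4|\omega'\langle V,V'\rangle|\le\|V'\|^2+\kappa\|u\|^2\|V\|^2.
\]
Therefore, when $\|V\|\le\delta$,
\begin{equation}\label{eq:quad}
\begin{aligned}
(\omega\|V\|^2)''&=\omega''\|V\|^2+4\omega'\langle V,V'\rangle+2\omega\|V'\|^2+2\omega\langle V,V''\rangle\\
&\ge E-4C\|V\|E\ge E/2.
\end{aligned}
\end{equation}
Define
\[
\Phi_0(q,x)=h_q(\exp_q^{-1}x)+2C\omega(q)d^2(q,x),\qquad q\in S,\ x\in M.
\]
We claim that $\phi(t)=\Phi_0(\gamma(t),\eta(t))$ is convex on each interval where $\|V\|<\delta$. Fix $t_0$ in such an interval, and choose $\xi\in K_{\gamma(t_0)}$ maximizing $\langle\xi,V(t_0)\rangle$. Since $e^{-sJ_u}\xi$ is a competitor for every $s\ge0$, we have $\langle\xi,J_uV\rangle\ge0$ at $t_0$. Extend $\xi$ to a parallel field along $\gamma$. The smooth function
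\[
\psi=\langle\xi,V\rangle+2C\omega\|V\|^2
\]
satisfies $\psi\le\phi$ and $\psi(t_0)=\phi(t_0)$. By \eqref{eq:quad}, $\psi''(t_0)\ge\langle\xi,J_uV\rangle-CE+CE\ge0$. A continuous function with such a lower support at every point is convex, which proves the claim.

\emph{Step 2: extension.} Write $d=d(q,x)$. For $d\le\delta$ we have $2Cd^2\le\Phi_0\le\frac32d$. Put
\[
\Phi(q,x)=\begin{cases}\max\{\Phi_0(q,x),\,4d-2\delta\},&d<\delta,\\ 4d-2\delta,&d\ge\delta.\end{cases}
\]
Then $\Phi=\Phi_0$ for $d\le\delta/2$, and $\Phi=4d-2\delta$ for $d>4\delta/5$. So $\Phi$ is locally convex, and hence convex, along every geodesic of $S\times M$. Also $\Phi\ge\min\{2Cd^2,2\delta\}$. It follows that
\[
f(x)=\inf_{q\in S}\Phi(q,x)
\]
is finite, convex and positive outside $U$. It vanishes on $U$, the closure of $S$.

\emph{Step 3: the subdifferential.} Let $v\in T_pM$ and $x_t=\exp_p(tv)$. Taking $q=p$ gives $f(x_t)\le th_p(v)+O(t^2)$ as $t\downarrow0$.

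For the opposite bound choose $q_t\in S$ with $\Phi(q_t,x_t)\le f(x_t)+t^2$. Then $\Phi(q_t,x_t)\to0$, so $q_t\to p$. The map $F(q,x)=P_{qp}\exp_q^{-1}x$ is smooth, with $F(p,x_t)=tv$ and $F(q,p)=-\exp_p^{-1}q$. Hence
\[
F(q_t,x_t)=-\exp_p^{-1}q_t+tv+o(t).
\]
The first term is tangent to $S$, and thus orthogonal to $K$. So for small $t$,
\[
f(x_t)+t^2\ge h_p(F(q_t,x_t))=th_p(v)+o(t).
\]
Therefore $f'(p;\cdot)=h_p$, that is, $\partial f(p)=K$.
\end{proof}

\section{From Finite Termination to Weak Sharp Minima}\label{sec:term}
We first explain how runs that never terminate arise. Let $f$ be convex with solution set $U$. For $q\in U$ put
\[
\beta(q)=\inf\big\{f'(q;\xi/\|\xi\|):\xi\in\partial f(q),\ \xi\ne0\big\},\qquad\inf\emptyset=+\infty.
\]

\begin{proposition}\label{pr:gap}
We have $\beta(q)>0$ for every $q\in U$. If a run terminates at $q$, then $\|w\|\ge\beta(q)$ for every $w\in\partial f(p^0)$.
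\end{proposition}
\begin{proof}
If $\beta(q)=0$, there are nonzero $\xi_j\in\partial f(q)$ such that $\xi_j/\|\xi_j\|$ converges to a unit vector $e$ with $f'(q;e)=0$. Then $\langle\xi_j,e\rangle\le0$ for all $j$, which contradicts the convergence.

Let $p^{k+1}=q$ be the first point of the run in $U$. For $j\le k$ we have $p^j\ne p^{j+1}$, and for every $w\in\partial f(p^j)$ the subgradient inequality gives
\begin{equation}\label{eq:slope}
\|w\|\ge\frac{f(p^j)-f(p^{j+1})}{d(p^j,p^{j+1})}\ge f'\Big(p^{j+1};\frac{g^{j+1}}{\|g^{j+1}\|}\Big)\ge\|g^{j+1}\|.
\end{equation}
For $j=k$, the directional derivative in \eqref{eq:slope} is at least $\beta(q)$. So every subgradient at $p^k$ has norm at least $\beta(q)$. Since $g^{j+1}\in\partial f(p^{j+1})$, backward induction using \eqref{eq:slope} carries this bound to $p^0$.
\end{proof}

The next proof begins with the usual Ekeland-type argument for error bounds; compare \cite{AC}.

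\begin{proposition}\label{pr:never}
Let $x\notin U$ and $r=d_U(x)$, and let $\Omega$ be the closed ball of radius $2r$ about $\Pi_U(x)$. If
\[
f(x)-f^*<r\inf_{q\in U\cap\Omega}\beta(q),
\]
then there is $y\in\Omega\setminus U$ such that no run starting at $y$ terminates. All these runs stay in $\Omega$.
\end{proposition}
\begin{proof}
Choose $\theta$ with $(f(x)-f^*)/r<\theta<\inf_{U\cap\Omega}\beta$, and let $y$ minimize the coercive function $f+\theta d(\cdot,x)$. Then $\theta d(x,y)\le f(x)-f^*<\theta r$, so $y\in\Omega\setminus U$. Minimality also gives $f'(y;v)\ge-\theta\|v\|$ for all $v$. The element $w$ of least norm in $\partial f(y)$ has $f'(y;-w)=-\|w\|^2$, so $\|w\|\le\theta$.

A run from $y$ stays in $\Omega$, since its distance to $\Pi_U(x)$ does not increase. If it terminated at $q$, Proposition~\ref{pr:gap} would give $\theta\ge\beta(q)$, contrary to the choice of $\theta$.
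\end{proof}

In the next statement the submanifolds have no boundary but need not be complete, and points are allowed. For example, a polyhedron in Euclidean or hyperbolic space is the union of the relative interiors of its finitely many faces.

\begin{theorem}\label{th:conv}
Suppose that the solution set $U$ of the convex function $f$ is a finite union of connected totally geodesic submanifolds. The following are equivalent:
\begin{itemize}
\item[i)] $U$ is a set of weak sharp minima;
\item[ii)] every run terminates;
\item[iii)] from every point outside $U$, at least one run terminates.
\end{itemize}
\end{theorem}
\begin{proof}
That i) implies ii) is the theorem of \cite{BC}, and ii) clearly implies iii). By Proposition~\ref{pr:par}, $\beta$ is locally constant, hence constant, on each of the submanifolds. By Proposition~\ref{pr:gap} there is then a number $\alpha>0$ with $\beta\ge\alpha$ on $U$. If \eqref{eq:ws} fails for this $\alpha$, Proposition~\ref{pr:never} shows that iii) fails.
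\end{proof}

We now pass from all runs to a single one.

\begin{definition}
For a nonempty closed convex set $U$ of codimension $m\ge1$, and $p\in S$, let
\[
c(U)=\min_{\substack{\xi,v\in N_p\\ \|\xi\|=\|v\|=1}}\ \max_{T\in\Sigma_p\cup\{0\}}\langle T\xi,v\rangle.
\]
\end{definition}

This number lies in $[0,1]$ and does not depend on $p$. Moreover,
\begin{equation}\label{eq:cone}
c(U)=0\iff\Sigma_p\text{ preserves a closed convex cone }\mathcal{C}\subset N_p\text{ with }\mathcal{C}\ne\{0\},\,N_p.
\end{equation}
Indeed, if the value $0$ is attained at $(\xi,v)$, take the closed convex cone generated by $\Sigma_p\xi$. Conversely, take $\xi$ in $\mathcal{C}$ and $v$ in its polar cone.

We can now prove our main result.

\begin{theorem}\label{th:main}
Let $U\subset M$ be a nonempty closed convex set of codimension $m\ge1$, with relative interior $S$.
\begin{itemize}
\item[i)] Let $f$ be convex with solution set $U$. If one run terminates at a point of $S$, with last subgradient $g$, then
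\begin{equation}\label{eq:main}
f(q)\ge f^*+c(U)\|g\|\,d_U(q)\qquad\text{whenever }\Pi_U(q)\in S.
\end{equation}
If moreover $c(U)>0$, then every run that converges to a point of $S$ terminates.
\item[ii)] If $U$ is a complete totally geodesic submanifold and $c(U)>0$, then each convex $f$ with solution set $U$ satisfies exactly one of the following: $f$ is differentiable at every point of $U$ and no run terminates; or $U$ is a set of weak sharp minima and every run terminates.
\item[iii)] If $U$ is compact or $M$ is symmetric, there are a function $f$ and a run as in i) for which \eqref{eq:main} fails with any constant larger than $c(U)$. If $c(U)=0$, this $f$ also has runs that converge to points of $S$ without terminating.
\end{itemize}
\end{theorem}
\begin{proof}
i) Let the run terminate at $p\in S$, so that $g\in\partial f(p)$. Let $\bar q=\Pi_U(q)\in S$ and $v=\exp_{\bar q}^{-1}q\in N_{\bar q}$. By Corollary~\ref{cor:inv}, $\partial f(\bar q)$ contains $0$ and $\Sigma_{\bar q}P_{p\bar q}\,g$. Hence
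\[
f(q)-f^*\ge f'(\bar q;v)\ge c(U)\|g\|\|v\|,
\]
which is \eqref{eq:main}.

Suppose another run $\{q^k\}$ converges to a point of $S$ without terminating. Since $S$ is open in $U$, we have $\Pi_U(q^k)\in S$ for large $k$. Every $w\in\partial f(q^k)$ satisfies $f(q^k)-f^*\le\|w\|d_U(q^k)$, so $\|w\|\ge c(U)\|g\|$ by \eqref{eq:main}. The subgradients \eqref{eq:g} of this run tend to zero, and so $c(U)=0$.

ii) Here $U=S$. If $\partial f(p)=\{0\}$ for all $p\in U$, then $f$ is differentiable on $U$, and no run terminates because last subgradients are nonzero. Otherwise some run terminates in one step, and i) applies.

iii) Fix $p\in S$, let $(\xi,v)$ attain the minimum defining $c(U)$, and put $K=\conv(\{0\}\cup\Sigma_p\xi)$. By Theorem~\ref{th:real} there is a convex $f$ with solution set $U$ and $\partial f(p)=K$. A run from $\exp_p(\xi/\lambda_0)$ terminates at $p$ with last subgradient $\xi$. For $x_t=\exp_p(tv)$ and $t>0$ we have $\Pi_U(x_t)=p$, $d_U(x_t)=t$ and
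\[
f(x_t)-f^*=c(U)t+o(t)\qquad(t\downarrow0).
\]
So the constant cannot be increased.

Let $c(U)=0$. For small $t$, the closed ball of radius $2t$ about $p$ meets $U$ only in $S$, where $\beta$ equals the constant $\beta(p)>0$. Also $f(x_t)-f^*<t\beta(p)$. Proposition~\ref{pr:never} provides the required runs.
\end{proof}

\section{Solution Sets for Which One Run Suffices}\label{sec:geo}
We say that \emph{one run suffices for $U$} if every convex function that has solution set $U$ and a terminating run has weak sharp minima. We first consider the effect of holonomy alone.

\begin{proposition}\label{pr:hol}
If $m\ge2$ and $H_p$ acts irreducibly on $N_p$, then $c(U)\ge1/m$. If $H_p$ is transitive on the unit sphere of $N_p$, then $c(U)=1$.
\end{proposition}
\begin{proof}
The second assertion is immediate. For the first, fix unit vectors $\xi,v\in N_p$ and integrate over $T\in H_p$ with respect to Haar probability measure. The vector $\int T\xi$ is fixed by $H_p$, so it is zero. The self-adjoint operator $\int T\xi\otimes T\xi$ commutes with $H_p$ and has trace one, so it equals $I/m$. Thus $Z=\langle T\xi,v\rangle$ has mean $0$ and second moment $1/m$. With $b=\max Z$ we obtain $0\le\int(1+Z)(b-Z)=b-1/m$.
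\end{proof}

\begin{corollary}\label{cor:diag}
Let $X$ be a Hadamard manifold of dimension $n\ge2$, and let $U$ be the diagonal of $M=X\times X$. One run suffices for $U$ if and only if $X$ is not a Riemannian product. In that case $c(U)\ge1/n$, and $c(U)=1$ unless $X$ is a symmetric space of rank at least two.
\end{corollary}
\begin{proof}
The map $v\mapsto(v,-v)$ identifies the holonomy of $X$ with the normal holonomy of $U$. Suppose that $X$ is not a product. By de Rham's theorem its holonomy is irreducible. By the Berger--Simons theorem it is transitive on the unit sphere unless $X$ is symmetric of rank at least two \cite{Sim}, \cite[Chapter 10]{Bes}. Now apply Proposition~\ref{pr:hol} and Theorem~\ref{th:main}.

If $X=X_1\times X_2$, the convex function $d(x_1,y_1)+d^2(x_2,y_2)$ has solution set $U$. It has nonzero subgradients there, and hence terminating runs, but it violates \eqref{eq:ws}.
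\end{proof}

In general $\Sigma_p$ is not a group, and \eqref{eq:cone} is a condition on cones. In symmetric spaces it reduces to a condition on subspaces. The averaging step in the proof is standard in the theory of invariant cones \cite{Vin}.

\begin{proposition}\label{pr:sym}
Let $M$ be symmetric, $m\ge1$ and $p\in S$. Then $c(U)>0$ if and only if $m\ge2$ and the operators
\[
A_{u,u'}v=-R(v,u)u',\qquad u,u'\in T_pS,
\]
have no common invariant subspace in $N_p$ other than $\{0\}$ and $N_p$.
\end{proposition}
\begin{proof}
We use the standard description of symmetric spaces \cite[Chapters IV and V]{Hel}. Let $\mathfrak{g}=\mathfrak{k}\oplus\mathfrak{p}$ be the Lie algebra of transvections, with $\mathfrak{p}=T_pM$ and $R(x,y)z=-[[x,y],z]$. It carries an invariant symmetric form that equals the metric on $\mathfrak{p}$, is negative definite on $\mathfrak{k}$, and makes $\mathfrak{k}$ orthogonal to $\mathfrak{p}$. Put $\mathfrak{m}=T_pS$ and $\mathfrak{h}=[\mathfrak{m},\mathfrak{m}]$, so that $\mathfrak{h}\oplus\mathfrak{m}$ is a subalgebra. The operators $A_{u,u'}=\ad_{u'}\ad_u$ preserve $N_p$, and $J_u=\ad_u^2$.

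Since $R$ is parallel and $S$ is simply connected, the Ambrose--Singer theorem shows that $H_p$ is the closure of the connected group with Lie algebra $\ad\mathfrak{h}|_{N_p}$. Also $P_{qp}J_uP_{pq}=J_{P_{qp}u}$ for $u\in T_qS$. So $\Sigma_p$ is the closed semigroup generated by $H_p$ and the maps $e^{-J_u}$ with $u\in\mathfrak{m}$. Now
\[
A_{u,u'}+A_{u',u}=J_{u+u'}-J_u-J_{u'},\qquad A_{u',u}-A_{u,u'}=\ad_{[u,u']}.
\]
Thus a subspace of $N_p$ is invariant under $\Sigma_p$ exactly when it is invariant under all $A_{u,u'}$. A nonzero proper invariant subspace gives $c(U)=0$ by \eqref{eq:cone}. If $m=1$, then $\Sigma_p$ consists of nonnegative scalars, and again $c(U)=0$.

Conversely, assume irreducibility, and suppose that $\Sigma_p$ preserves a cone $\mathcal{C}$ as in \eqref{eq:cone}. We show that $m=1$. The subspaces $\mathcal{C}\cap(-\mathcal{C})$ and $\mathcal{C}-\mathcal{C}$ are invariant, so $\mathcal{C}$ is pointed and spans $N_p$. Choose $e\in N_p$ with $\langle e,\xi\rangle\ge\|\xi\|$ for all $\xi\in\mathcal{C}$. After averaging over $H_p$, we may assume that $e$ is fixed by $H_p$.

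Let $\{u_i\}$ be an orthonormal basis of $\mathfrak{m}$, and $\{z_j\}$ a basis of $\mathfrak{h}$ orthonormal for the negative of the invariant form. On $N_p$ put
\[
\Delta=\sum_i\ad_{u_i}^2,\qquad L=-\sum_j\ad_{z_j}^2.
\]
Both operators are self-adjoint and positive semidefinite. The kernel of $L$ consists of the vectors annihilated by $\mathfrak{h}$, so $Le=0$. The sum $\Delta+L$ is the Casimir operator of $\mathfrak{h}\oplus\mathfrak{m}$. It commutes with every $A_{u,u'}$, and hence equals a scalar $\mu$ on $N_p$.

By the Lie product formula, $e^{-t\Delta}\in\Sigma_p$ for $t\ge0$. So $e^{tL}=e^{t\mu}e^{-t\Delta}$ preserves $\mathcal{C}$, and
\[
\|e^{tL}\xi\|\le\langle e,e^{tL}\xi\rangle=\langle e,\xi\rangle,\qquad\xi\in\mathcal{C},\quad t\ge0.
\]
Letting $t\to+\infty$ gives $L\xi=0$. As $\mathcal{C}$ spans $N_p$, we conclude that $\mathfrak{h}$ annihilates $N_p$.

In particular, a product of two elements of $\ad\mathfrak{m}$ acts on $N_p$ independently of their order. Let $x=\ad_u$ and $y=\ad_{u'}$ with $u,u'\in\mathfrak{m}$, and put $z=[x,y]$. Then $[z,x]$ and $[z,y]$ belong to $\ad\mathfrak{m}$. On $N_p$ we have $z=0$ and $(xy)^2=(yx)^2$, so
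\[
x^2y^2-y^2x^2=xzy+yzx=x[z,y]+y[z,x]=x[z,y]+[z,x]y=[z,xy]=0.
\]
The self-adjoint operators $J_u$ therefore commute on $N_p$ and have a common eigenvector. It is an eigenvector of every $A_{u,u'}=\frac12(J_{u+u'}-J_u-J_{u'})$, and irreducibility gives $m=1$.
\end{proof}

\begin{theorem}\label{th:sym}
Let $M$ be a symmetric Hadamard manifold, and let $U\subset M$ be a nonempty closed convex set with empty interior. One run suffices for $U$ if and only if $U$ is a complete totally geodesic submanifold of codimension at least two and, at one point $p\in U$, the operators $v\mapsto R(v,u)u'$ with $u,u'\in T_pU$ act irreducibly on $N_p$.
\end{theorem}
\begin{proof}
Fix $p\in S$. Since $T_pS$ is a Lie triple system, $\widehat U=\exp_p(T_pS)$ is a complete totally geodesic submanifold, and it contains $U$.

Suppose that $U\ne\widehat U$. The convex function $f=d_{\widehat U}+d_U^2$ has solution set $U$. Every unit vector of $N_p$ belongs to $\partial f(p)$, so some run terminates. But $f=d_U^2$ on $\widehat U$, so \eqref{eq:ws} fails.

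If $U=\widehat U$, Theorem~\ref{th:main} shows that one run suffices exactly when $c(U)>0$, and Proposition~\ref{pr:sym} finishes the proof.
\end{proof}

In Euclidean and real hyperbolic spaces the operators $A_{u,u'}$ are scalar on $N_p$, so no such set exists. On positive definite matrices there are simple ones.

\begin{example}
Let $M=\mathcal{P}_{n_1+n_2}$ with $1\le n_1\le n_2$ and $n_2\ge2$, and let $U=\mathcal{P}_{n_1}\times\mathcal{P}_{n_2}$ be the set of block diagonal matrices. Identify the normal space at the identity with the off-diagonal blocks $X\in\mathbb{R}^{n_1\times n_2}$. The metric is a multiple of the Frobenius one, and the multiple does not affect $c(U)$.

For $u=\diag(A,B)$ write $\Lambda X=AX-XB$. Then $J_u=\Lambda^2/4$, and $A_{u,u'}=\Lambda/4$ for $u'=\diag(I,0)$. Symmetric matrices generate the full matrix algebra, so these operators act irreducibly, and one run suffices for $U$.

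If $n_1<n_2$, the optimal constant is
\[
c(U)=1/\sqrt{n_1}.
\]
Indeed, $H_p$ consists of the maps $X\mapsto PXQ^T$ with $P\in SO(n_1)$ and $Q\in SO(n_2)$. Since $n_1<n_2$, every $X$ has a singular value decomposition with such factors. For unit $\xi,v$ with decreasingly ordered singular values, Chebyshev's sum inequality gives
\[
\max_{T\in H_p}\langle T\xi,v\rangle\ge\sum_i\sigma_i(\xi)\sigma_i(v)\ge\Big(\sum_i\sigma_i(\xi)^2\sigma_i(v)^2\Big)^{1/2}\ge\frac1{\sqrt{n_1}}.
\]
On the other hand, $e^{-\Lambda^2/4}$ is a Gaussian average over $\tau\in\mathbb{R}$ of the maps $X\mapsto e^{i\tau A}Xe^{-i\tau B}$. So no element of $\Sigma_p$ increases the nuclear norm. Taking $\xi$ of rank one and $v=n_1^{-1/2}(I\ \ 0)$ gives the opposite inequality.
\end{example}

Outside symmetric spaces, the Jacobi operators can force weak sharp minima with no help from holonomy.

\begin{example}
Give $\mathbb{R}^3$ the metric
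\[
\varphi^2ds^2+dx^2+dy^2,\qquad\varphi=1+\tfrac12(x\cos s+y\sin s)^2.
\]
It is complete because $\varphi\ge1$. In the frame $e_0=\varphi^{-1}\partial_s$, $e_1=\partial_x$, $e_2=\partial_y$, the curvature operator annihilates $e_1\wedge e_2$. On the span of $e_0\wedge e_1$ and $e_0\wedge e_2$ it is $-\varphi^{-1}$ times the Hessian of $\varphi$ in $(x,y)$. So this is a Hadamard manifold.

The $s$-axis $U$ is a geodesic with trivial normal holonomy, along which $e_1$ and $e_2$ are parallel. The operator $J_{e_0}$ is the orthogonal projection onto the line spanned by $(\cos s,\sin s)$. Letting $t\to+\infty$ in $e^{-tJ_{e_0}}$, we see that $\Sigma_p$ contains the orthogonal projections onto all lines of $N_p$. Projecting a unit vector successively onto $j$ lines, each turned by $\theta/j$ from the last, rotates it by $\theta$ and multiplies its length by $\cos^j(\theta/j)$, which tends to $1$. Hence $c(U)=1$. For any convex function with solution set $U$, one terminating run gives \eqref{eq:ws} with $\alpha=\|g\|$.
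\end{example}

\section{Final Remarks}\label{sec:fin}
Along the relative interior of the solution set, the subdifferential of a convex function is a parallel family of sets invariant under the normal semigroup. This is why one terminating run can determine the behavior of all the others. Two cases are not settled here. When $U$ is unbounded and $M$ is not symmetric, inequality \eqref{eq:main} holds, but we do not prove that $c(U)$ is the best constant. When $U$ has nonempty interior, Theorem~\ref{th:conv} still applies, but we do not classify the sets for which one run suffices.

\end{document}
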